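\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\begin{document}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\title{\textbf{The RIP Threshold of CoSaMP Lies Between $1/\sqrt{2}$ and $3/4$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive sampling matching pursuit (CoSaMP) is a standard algorithm for recovering a $k$-sparse signal from linear measurements. Its performance guarantees are usually stated through the restricted isometry constant $\delta_{4k}$ of the sensing matrix. To our knowledge, the weakest sufficient condition available so far is $\delta_{4k}<0.5102$, due to Zhao and Luo, who asked for the optimal bound. We prove that the unmodified algorithm converges linearly, from any initial point and stably under noise, whenever $\delta_{4k}<1/\sqrt{2}\approx 0.7071$. We also show that little further improvement is possible. For every large $k$ there are a matrix with $\delta_{4k}=3/4$ and a $k$-sparse signal for which CoSaMP, started at zero with exact measurements, stays at a wrong vector forever. The optimal bound therefore lies between $0.7071$ and $0.75$. The sufficient condition is obtained by estimating the identification and projection steps jointly, in a norm that combines the recovery error with the residual.
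\end{abstract}

\section{Introduction}\label{section1}

In compressed sensing, a signal $x\in\mathbb{R}^n$ is to be reconstructed from measurements $y=Ax+\nu$, where $A$ is an $m\times n$ matrix with $m<n$ and $\nu$ is a noise vector. This is possible for suitable $A$ when $x$ is close to a $k$-sparse vector, that is, a vector with at most $k$ nonzero entries \cite{CT05,FR13}. With $\|z\|_0$ denoting the number of nonzero entries of $z$, a natural model for the task is
\begin{equation}\label{L0}
\min_z\{\|y-Az\|_2^2:~\|z\|_0\le k\}.
\end{equation}
Well-known algorithms for (\ref{L0}) include iterative hard thresholding (IHT) \cite{BD09}, hard thresholding pursuit \cite{F11}, subspace pursuit \cite{DM09} and compressive sampling matching pursuit (CoSaMP) \cite{NT09}. This paper is concerned with CoSaMP.

We first fix the notation. The support of $z$ is $\mathrm{supp}(z)$. For an index set $S$, we write $|S|$ for its size, $\overline S$ for its complement, and $z_S\in\mathbb{R}^n$ for the vector that agrees with $z$ on $S$ and vanishes elsewhere. The set $L_k(z)$ consists of exactly $k$ indices at which $|z_i|$ is largest, with ties broken arbitrarily, and ${\cal H}_k(z)=z_{L_k(z)}$ is the hard thresholding operator. We assume that $n\ge 2k$. The method of Needell and Tropp \cite{NT09} is recalled as Algorithm 1.

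\begin{algorithm}
\caption{Compressive Sampling Matching Pursuit (CoSaMP)}
Given $A$, $y$, $k$ and a $k$-sparse vector $x^0$ (usually $x^0=0$), compute for $p=0,1,\dots$
\begin{align}
U^{p+1}&=\mathrm{supp}(x^p)\cup L_{2k}(A^T(y-Ax^p)),\tag{CP1}\\
z^{p+1}&=\arg\min\{\|y-Az\|_2:~\mathrm{supp}(z)\subseteq U^{p+1}\},\tag{CP2}\\
x^{p+1}&={\cal H}_k(z^{p+1}).\tag{CP3}
\end{align}
\end{algorithm}

The three steps are called identification, projection and pruning. They are usually analyzed under the restricted isometry property (RIP) of Cand\`es and Tao \cite{CT05}; see Definition \ref{Def-RIC} below. The original analysis \cite{NT09} assumed $\delta_{4k}\le0.1$. The condition was relaxed to $\delta_{4k}<0.3843$ by Foucart \cite{F12}, to $\delta_{4k}<0.4782$ by Foucart and Rauhut \cite{FR13}, and to $\delta_{4k}<0.5$ by Song, Xia and Liu \cite{SXL13}. Zhao and Luo \cite{ZL23} reached $\delta_{4k}<0.5102$ by means of a tight inequality for ${\cal H}_k$, which also follows from the work of Shen and Li \cite{SL18}. We know of no better bound. In the same paper, Zhao and Luo proved the bound $\delta_{3k}<(\sqrt5-1)/2$ for IHT, which we do not consider here. They posed the problem of finding the optimal bounds and suggested that the room for improvement is limited.

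We show that the bound for CoSaMP can be raised to $1/\sqrt2$, and that it cannot be raised beyond $3/4$. The table compares these results with the previous one.

\begin{center}
\begin{tabular}{|c||c|c|}
\hline
CoSaMP & Zhao and Luo \cite{ZL23} & This paper\\
\hline
Recovery is guaranteed if & $\delta_{4k}<0.5102$ & $\delta_{4k}<1/\sqrt2\approx0.7071$\\
\hline
Recovery can fail at & --- & $\delta_{4k}=0.75$\\
\hline
\end{tabular}
\end{center}

The proofs in \cite{FR13,SXL13,ZL23} bound each of the three steps separately and then combine the worst-case factors. Our proof differs in three ways. First, the RIP is applied to one linear combination of the errors before and after the projection, so that (CP1) and (CP2) are estimated together. Second, we keep track of the fraction $\mu$ of the true support that (CP1) misses. The identification estimate is strong when $\mu$ is small, and the pruning estimate is strong when $\mu$ is large. Third, progress is measured by a weighted sum of the squared error and the squared residual.

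Some of these ingredients have precedents. The residual alone was used as a measure of progress for CoSaMP-type methods, together with counts of missed and false indices, by Jain, Tewari and Dhillon \cite{JTD11} and by Jain, Tewari and Kar \cite{JTK14}. The fact that thresholding loses less when it keeps more entries than the target has is quantified in \cite{JTK14,SL18}. Lemma \ref{Lem-Prune} below is a weighted variant of the thresholding inequalities in \cite{ZL23,SL18}.

Section \ref{section2} proves the new sufficient condition. Section \ref{section3} constructs the example with $\delta_{4k}=3/4$.

\section{Improved RIP bound for CoSaMP}\label{section2}

\begin{Def}\label{Def-RIC}\cite{CT05}
The restricted isometry constant $\delta_K$ of $A$ is the least $\delta\ge0$ for which
$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$$
for every $K$-sparse vector $z$.
\end{Def}

\vskip 0.1in

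Throughout this section we write
$$\delta=\delta_{4k},\qquad \tau=1-2\delta^2 .$$
The letters $S$ and $U$ denote index sets with $|S|=k$ and $2k\le|U|\le3k$, and we put
\begin{equation}\label{sets}
M=S\setminus U,\quad P=S\cap U,\quad Q=U\setminus S,\quad \Omega=S\cup U,\quad \mu=|M|/k .
\end{equation}
Thus $\Omega$ is the disjoint union of $M$, $P$ and $Q$, with $|\Omega|\le4k$ and $|P|=(1-\mu)k$.

The principal submatrix of $A^TA-I$ indexed by $\Omega$ has spectral norm at most $\delta$. So $\|(A^TAq)_\Omega-q\|_2\le\delta\|q\|_2$ for every $q$ supported in $\Omega$. Squaring this standard inequality and multiplying by $2$ gives
\begin{equation}\label{RIP2}
2\|(A^TAq)_\Omega\|_2^2+(1+\tau)\|q\|_2^2\le4\|Aq\|_2^2 .
\end{equation}

We need four lemmas before stating the main result. The first one concerns the projection step. In its application, $w$ is the error after the projection and $v+w$ is the error before it.

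\vskip 0.1in

\begin{Lem}\label{Lem-Proj}
Suppose that $\mathrm{supp}(v)\subseteq U$, $\mathrm{supp}(w)\subseteq\Omega$ and $(A^TAw)_U=0$. Let $g=A^TA(v+w)$. Then for $0<\theta<1+\sqrt2$,
\begin{equation}\label{proj}
\|v-\theta w_U\|_2^2+\tau\|v-\theta w\|_2^2+2\|g_U\|_2^2\le4\|Av\|_2^2+\frac{4\theta^2}{1+2\theta-\theta^2}\|g_M\|_2^2 .
\end{equation}
\end{Lem}

\emph{Proof.} Let $h=A^TAw$ and $q=v-\theta w$. Since $h_U=0$, the vectors $Av$ and $Aw$ are orthogonal and $\|Aw\|_2^2=h_M^Tw_M$. Also $A^TAq=g-(1+\theta)h$. Hence
\begin{align*}
\|Aq\|_2^2&=\|Av\|_2^2+\theta^2h_M^Tw_M,\\
\|q\|_2^2&=\|v-\theta w_U\|_2^2+\theta^2\|w_M\|_2^2,\\
\|(A^TAq)_\Omega\|_2^2&=\|g_U\|_2^2+\|g_M-(1+\theta)h_M\|_2^2 .
\end{align*}
By (\ref{RIP2}), the left-hand side of (\ref{proj}) is therefore at most $4\|Av\|_2^2+E$, where
$$E=\theta^2\left(4h_M^Tw_M-\|w_M\|_2^2\right)-2\|g_M-(1+\theta)h_M\|_2^2 .$$
The first bracket is at most $4\|h_M\|_2^2$. With $N=(1+\theta)^2-2\theta^2=1+2\theta-\theta^2>0$, we obtain
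\begin{align*}
E&\le-2N\|h_M\|_2^2+4(1+\theta)g_M^Th_M-2\|g_M\|_2^2\\
&\le\left(\frac{2(1+\theta)^2}{N}-2\right)\|g_M\|_2^2=\frac{4\theta^2}{N}\|g_M\|_2^2 .
\end{align*}
This proves (\ref{proj}). \hfill $\Box$

\vskip 0.1in

From now on, $\theta$ lies in the interval $[9/8,13/6]$, which is contained in $(1,1+\sqrt2)$. Define
\begin{equation}\label{ac}
a=a(\theta)=\frac53-\frac35\left(\theta-\frac53\right)^2,\qquad c=c(\theta)=6-(3-\theta)^2 .
\end{equation}
On this interval, $477/320\le a\le5/3$ and $159/64\le c\le6$, and $c$ is increasing. The next lemma uses the identification rule to remove $g$ from (\ref{proj}).

\vskip 0.1in

\begin{Lem}\label{Lem-Key}
Let $v,w,g$ be as in Lemma \ref{Lem-Proj}, and let $e=v+w$. Suppose that $U$ contains a set $T$ with $|T|=2k$ such that $|g_i|\ge|g_j|$ for all $i\in T$ and $j\in M$. If $\theta\in[9/8,13/6]$ satisfies
\begin{equation}\label{C1}
\mu\,(59\theta^2-18\theta-9)\le23\,(1+2\theta-\theta^2),
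\end{equation}
then
\begin{equation}\label{key}
a\|w_P\|_2^2+c\|w_Q\|_2^2+\tau\|v-\theta w\|_2^2\le\frac58\|e_P\|_2^2+\frac32\|e_Q\|_2^2+\frac85\|Av\|_2^2 .
\end{equation}
\end{Lem}

\emph{Proof.} Let $t=\min_{i\in T}|g_i|$. At most $(1-\mu)k$ indices of $T$ lie in $P$, so at least $(1+\mu)k$ of them lie in $Q$. Thus
$$\|g_M\|_2^2\le\mu kt^2,\qquad\|g_U\|_2^2\ge2kt^2,\qquad\|g_Q\|_2^2\ge(1+\mu)kt^2 .$$
Condition (\ref{C1}) can be written as $50\mu\theta^2\le(23+9\mu)(1+2\theta-\theta^2)$. It follows that
$$\frac{4\theta^2}{1+2\theta-\theta^2}\|g_M\|_2^2\le\frac2{25}(23+9\mu)kt^2\le\frac2{25}\left(7\|g_U\|_2^2+9\|g_Q\|_2^2\right)=\frac{14}{25}\|g_P\|_2^2+\frac{32}{25}\|g_Q\|_2^2 .$$
Since $Av$ and $Aw$ are orthogonal, $\|Av\|_2^2=g^Tv$, and so $4\|Av\|_2^2=\frac85\|Av\|_2^2+\frac{12}5g^Tv$. Inserting these two relations into (\ref{proj}) and completing squares, we get
\begin{align}
\|v-\theta w_U\|_2^2+\tau\|v-\theta w\|_2^2
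&\le\frac85\|Av\|_2^2+\left(\frac{12}5g_P^Tv_P-\frac{36}{25}\|g_P\|_2^2\right)+\left(\frac{12}5g_Q^Tv_Q-\frac{18}{25}\|g_Q\|_2^2\right)\nonumber\\
&\le\frac85\|Av\|_2^2+\|v_P\|_2^2+2\|v_Q\|_2^2 .\label{mid}
\end{align}
Note that $a=2\theta-\frac35\theta^2$ and $c=6\theta-\theta^2-3$. Expanding both sides verifies the identities
\begin{align*}
(v_i-\theta w_i)^2-v_i^2+\tfrac58(v_i+w_i)^2&=a\,w_i^2+\tfrac58\left(v_i+(1-\tfrac85\theta)w_i\right)^2,\\
(v_i-\theta w_i)^2-2v_i^2+\tfrac32(v_i+w_i)^2&=c\,w_i^2+\tfrac12\left(v_i+(3-2\theta)w_i\right)^2 .
\end{align*}
Summing the first over $i\in P$ and the second over $i\in Q$ gives
$$a\|w_P\|_2^2+c\|w_Q\|_2^2\le\|v-\theta w_U\|_2^2-\|v_P\|_2^2-2\|v_Q\|_2^2+\frac58\|e_P\|_2^2+\frac32\|e_Q\|_2^2 .$$
Together with (\ref{mid}), this yields (\ref{key}). \hfill $\Box$

\vskip 0.1in

We turn to the pruning step. Write $t_+=\max\{t,0\}$ and set
\begin{equation}\label{beta}
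\beta=2.732>\frac85\left(1+\frac1{\sqrt2}\right),\qquad\Lambda=\Lambda(\theta)=\beta+\frac{5a}{8a-5}.
\end{equation}

\begin{Lem}\label{Lem-Prune}
Let $x,z\in\mathbb{R}^n$ with $\mathrm{supp}(z)\subseteq U$, and put
$$w=x_S-z,\qquad d=z-{\cal H}_k(z),\qquad e^+=x_S-{\cal H}_k(z).$$
If $\theta\in[9/8,13/6]$ satisfies
\begin{equation}\label{C2}
c-\frac32\ge(1-\mu)\Lambda+2(\beta-c)_+,
\end{equation}
then
\begin{equation}\label{prune}
\frac58\|e^+_P\|_2^2+\frac32\|e^+_Q\|_2^2+\beta\|d\|_2^2\le a\|w_P\|_2^2+c\|w_Q\|_2^2 .
\end{equation}
\end{Lem}

\emph{Proof.} As $z$ vanishes outside $U$ and $|U|\ge k$, we may write ${\cal H}_k(z)=z_J$, where $J\subseteq U$, $|J|=k$, and $|z_i|\le\zeta:=\min_{j\in J}|z_j|$ for all $i\notin J$. Let
$$F=Q\cap J,\qquad D=P\setminus J,\qquad R=Q\setminus J .$$
The right-hand side of (\ref{prune}) minus its left-hand side is a sum over $i\in U$, whose terms are of four kinds.
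\begin{itemize}
\item If $i\in P\cap J$, then $e_i^+=w_i$ and $d_i=0$. The term is $(a-\frac58)w_i^2\ge0$.
\item If $i\in F$, then $e_i^+=w_i=-z_i$ and $d_i=0$. The term is $(c-\frac32)z_i^2\ge(c-\frac32)\zeta^2$.
\item If $i\in D$, then $e_i^+=w_i+z_i$ and $d_i=z_i$. The term is $aw_i^2-\frac58(w_i+z_i)^2-\beta z_i^2$. Its minimum over $w_i$ is $-\Lambda z_i^2\ge-\Lambda\zeta^2$.
\item If $i\in R$, then $e_i^+=0$ and $d_i=-w_i=z_i$. The term is $(c-\beta)z_i^2\ge-(\beta-c)_+\zeta^2$.
\end{itemize}
From $|J|=|S|$ we get $|F|=|D|+\mu k$. Moreover $|F|\le k$ and $|R|\le|U|-k\le2k$. The sum is therefore at least $\Sigma\zeta^2$, where
$$\Sigma=\left(c-\frac32-\Lambda\right)|F|+\Lambda\mu k-2k(\beta-c)_+ .$$
If $c-\frac32\ge\Lambda$, then $c>\beta$ and $\Sigma\ge0$. Otherwise, replacing $|F|$ by $k$ can only decrease $\Sigma$, and $\Sigma\ge0$ follows from (\ref{C2}). \hfill $\Box$

\vskip 0.1in

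Condition (\ref{C1}) bounds $\mu$ from above, and condition (\ref{C2}) bounds it from below. The last lemma shows that both can always be met.

\vskip 0.1in

\begin{Lem}\label{Lem-Theta}
For every $\mu\in[0,1]$ there is a number $\theta\in[9/8,13/6]$ satisfying (\ref{C1}) and (\ref{C2}).
\end{Lem}

\emph{Proof.} The quantity $5a/(8a-5)$ decreases with $a$. For $\theta\in[7/6,13/6]$ we have $a\ge91/60$, so $\Lambda\le\beta+455/428<3.8$. For $\theta=9/8$ we have $a=477/320$, so $\Lambda=\beta+2385/2216<4$. We distinguish three cases.

Case 1: $0.9<\mu\le1$. Take $\theta=9/8$. Then (\ref{C1}) reads $2907\mu\le2921$, which is true. Since $c=159/64$,
$$c-\tfrac32-2(\beta-c)_+>0.48>(1-\mu)\Lambda .$$

Case 2: $0.8<\mu\le0.9$. Take $\theta=7/6$. Then (\ref{C1}) reads $1811\mu\le1633$, which is true. Since $c=95/36$,
$$c-\tfrac32-2(\beta-c)_+>0.95>(1-\mu)\Lambda .$$

Case 3: $0\le\mu\le0.8$. Let $\theta$ be the smallest number in $[6/5,13/6]$ such that
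\begin{equation}\label{choice}
c(\theta)-\tfrac32\ge3.8\,(1-\mu).
\end{equation}
It exists because $c(13/6)-\frac32=137/36>3.8$. As $c\ge c(6/5)=2.76>\beta$, condition (\ref{C2}) holds. If $\theta=6/5$, then (\ref{C1}) reads $54.36\mu\le45.08$, which is true. If $\theta>6/5$, then (\ref{choice}) is an equality, that is, $3.8\mu=(3-\theta)^2-0.7$. Write $\theta=1.6+t$, where $|t|\le1$. The right-hand side of (\ref{C1}) minus its left-hand side, multiplied by $3.8$, is exactly
\begin{align*}
&87.4\,(1.64-1.2t-t^2)-(1.26-2.8t+t^2)(113.24+170.8t+59t^2)\\
&\qquad=0.6536-3.016\,t+203.26\,t^2-5.6\,t^3-59\,t^4\\
&\qquad\ge0.65-4|t|+138\,t^2 .
\end{align*}
The last quadratic in $|t|$ has negative discriminant, so it is positive. Thus (\ref{C1}) holds. \hfill $\Box$

\vskip 0.1in

We can now prove the main result.

\vskip 0.1in

\begin{Thm}\label{Thm-Main}
Suppose that
$$\delta_{4k}<\frac1{\sqrt2}\approx0.7071 .$$
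Let $x\in\mathbb{R}^n$ and $y=Ax+\nu$, and put $S=L_k(x)$ and $\nu'=Ax_{\overline S}+\nu$. Then for every $k$-sparse $x^0$, the iterates of CoSaMP satisfy
\begin{equation}\label{main}
\|x_S-x^p\|_2\le2\rho^p\|x_S-x^0\|_2+\frac{22}{1-\rho}\,\omega\qquad(p\ge0),
\end{equation}
where
$$\rho=\sqrt{\frac{11+2\delta_{4k}^2}{12}}<1,\qquad\omega=\max_{|\Gamma|\le4k}\|(A^T\nu')_\Gamma\|_2\le\|A^T\nu'\|_2 .$$
\end{Thm}

\emph{Proof.} By assumption $\tau>0$, and $\rho^2=1-\tau/12$. Define a norm on $\mathbb{R}^n$ by
\begin{equation}\label{norm}
\|u\|_*^2=\frac58\|u_S\|_2^2+\frac32\|u_{\overline S}\|_2^2+\frac85\|Au\|_2^2 .
\end{equation}
This norm does not depend on the iteration. For $4k$-sparse $u$, the RIP and (\ref{beta}) give
\begin{equation}\label{equiv}
\frac85\|Au\|_2^2\le\beta\|u\|_2^2,\qquad1.09\,\|u\|_2^2\le\|u\|_*^2\le4.232\,\|u\|_2^2 .
\end{equation}
Fix $p$. Let $U=U^{p+1}$ and $z=z^{p+1}$, use the notation (\ref{sets}), and choose $\theta$ by Lemma \ref{Lem-Theta}. Put
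$$e=x_S-x^p,\quad w=x_S-z,\quad e^+=x_S-x^{p+1},\quad v=z-x^p,\quad d=z-x^{p+1}.$$
Then $e=w+v$ and $e^+=w+d$. All five vectors are supported in $\Omega$, and $v$ and $d$ are supported in $U$.

To absorb the noise, let $\xi$ be the vector supported in $\Omega$ with $(A^TA\xi)_\Omega=(A^T\nu')_\Omega$. It exists because $\delta<1$, and
\begin{equation}\label{xi}
\|\xi\|_2\le\frac{\omega}{1-\delta}\le(2+\sqrt2)\,\omega .
\end{equation}
Let $\tilde w=w+\xi$ and $\tilde e=e+\xi=\tilde w+v$. Since $y=Ax_S+\nu'$,
$$(A^TA\tilde e)_\Omega=(A^T(y-Ax^p))_\Omega,\qquad(A^TA\tilde w)_U=(A^T(y-Az))_U=0,$$
where the last equality is the optimality condition of (CP2). Hence Lemma \ref{Lem-Key} applies to $v$, $\tilde w$ and $\tilde e$, with $T=L_{2k}(A^T(y-Ax^p))$. In addition, $A\tilde w$ is orthogonal to both $Av$ and $Ad$. We compare the old and the new error with the number $W\ge0$ defined by
$$W^2=\frac58\|\tilde w_M\|_2^2+a\|\tilde w_P\|_2^2+c\|\tilde w_Q\|_2^2+\frac85\|A\tilde w\|_2^2 .$$

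Consider first the steps (CP1) and (CP2). We have $\tilde e_M=\tilde w_M$ and $\|A\tilde e\|_2^2=\|A\tilde w\|_2^2+\|Av\|_2^2$. With $q=v-\theta\tilde w$, inequality (\ref{key}) therefore gives
$$W^2\le\|\tilde e\|_*^2-\tau\|q\|_2^2 .$$
Since $\theta\ge1$,
$$\|A\tilde e\|_2^2\le\|Av\|_2^2+\theta^2\|A\tilde w\|_2^2=\|Aq\|_2^2\le(1+\delta)\|q\|_2^2 .$$
Consequently
$$\|\tilde e\|_*^2\le\left(\frac{3}{2(1-\delta)}+\frac85\right)\|A\tilde e\|_2^2\le\left(\frac32(3+2\sqrt2)+\beta\right)\|q\|_2^2\le12\|q\|_2^2 .$$
Thus $W^2\le(1-\tau/12)\|\tilde e\|_*^2$, and by (\ref{equiv}),
\begin{equation}\label{half1}
W\le\rho\|\tilde e\|_*\le\rho\|e\|_*+\sqrt{4.232}\,\|\xi\|_2 .
\end{equation}

Consider next the step (CP3). We have $e^+_M=w_M$ and $Ae^+=A(\tilde w+d)-A\xi$, and
$$\frac85\|A(\tilde w+d)\|_2^2\le\frac85\|A\tilde w\|_2^2+\beta\|d\|_2^2 .$$
Applying the triangle inequality, then Lemma \ref{Lem-Prune}, and then the triangle inequality again, we obtain
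\begin{align}
\|e^+\|_*&\le\left(\frac58\|w_M\|_2^2+\frac58\|e_P^+\|_2^2+\frac32\|e_Q^+\|_2^2+\beta\|d\|_2^2+\frac85\|A\tilde w\|_2^2\right)^{1/2}+\sqrt\beta\,\|\xi\|_2\nonumber\\
&\le\left(\frac58\|w_M\|_2^2+a\|w_P\|_2^2+c\|w_Q\|_2^2+\frac85\|A\tilde w\|_2^2\right)^{1/2}+\sqrt\beta\,\|\xi\|_2\nonumber\\
&\le W+(\sqrt6+\sqrt\beta)\|\xi\|_2 .\label{half2}
\end{align}
The last line uses $w=\tilde w-\xi$ and $\max\{5/8,a,c\}\le6$.

Finally, $\sqrt{4.232}+\sqrt6+\sqrt\beta<6.2$ and $6.2\,(2+\sqrt2)<22$. Hence (\ref{xi}), (\ref{half1}) and (\ref{half2}) give
$$\|x_S-x^{p+1}\|_*\le\rho\|x_S-x^p\|_*+22\,\omega .$$
Iterating this inequality and using (\ref{equiv}), where $4.232/1.09<4$, yields (\ref{main}). \hfill $\Box$

\vskip 0.1in

\begin{Cor}\label{Cor-Exact}
Let $\delta_{4k}<1/\sqrt2$ and $y=Ax$, where $x\ne0$ is $k$-sparse. Then $x^p=x$ for every $p\ge1$ such that $2\rho^p\|x-x^0\|_2<\min\{|x_i|:~x_i\ne0\}$.
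\end{Cor}

\emph{Proof.} Here $\omega=0$. For such $p$, (\ref{main}) forces $\mathrm{supp}(x)\subseteq\mathrm{supp}(x^p)\subseteq U^p$. The unique least-squares solution on $U^p$ is then $z^p=x$, and so $x^p=x$. \hfill $\Box$

\vskip 0.1in

\begin{Rem}
The iterates of CoSaMP do not change when $A$ and $y$ are multiplied by the same nonzero constant. It is therefore natural to compare bounds through the ratio $(1+\delta_{4k})/(1-\delta_{4k})$. Theorem \ref{Thm-Main} raises the admissible ratio from about $3.08$ in \cite{ZL23} to $3+2\sqrt2\approx5.83$. The weights in (\ref{norm}) were chosen to make the range of $\delta_{4k}$ large, and the constants in (\ref{main}) have not been optimized. For small $\delta_{4k}$, the rate given in \cite{ZL23} is better than ours.
\end{Rem}

\section{Upper limit of RIP bounds for CoSaMP}\label{section3}

We now show that Theorem \ref{Thm-Main} becomes false if $1/\sqrt2$ is replaced by any number greater than $3/4$. The example is built from a $4\times4$ matrix, each coordinate of which will be spread over a block of indices. Let
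$$\bar x=\left(\frac43,\frac{71}{63},0,0\right)^T,\qquad\bar z=\left(0,\frac47,\frac{\sqrt{47}}9,\frac13\right)^T,\qquad\bar x^*=\left(0,0,\frac{\sqrt{47}}9,0\right)^T .$$

\begin{Lem}\label{Lem-Core}
There is a symmetric orthogonal $4\times4$ matrix $H$ such that $G_0=I+\frac34H$ satisfies
\begin{equation}\label{core}
G_0(\bar x-\bar z)=\left(\frac7{12},0,0,0\right)^T,\qquad
G_0(\bar x-\bar x^*)=\bar g:=\left(\frac37,\frac{251}{378},-\frac{\sqrt{47}}{54},\frac79\right)^T .
\end{equation}
\end{Lem}

\emph{Proof.} Let $f_1,\dots,f_4$ be the standard basis of $\mathbb{R}^4$, and let
$$u=\left(0,\frac59,-\frac{\sqrt{47}}9,-\frac13\right)^T,\qquad\bar d=\bar z-\bar x^*=\left(0,\frac47,0,\frac13\right)^T .$$
Then $\|u\|_2=1$, $\bar x-\bar z=\frac43f_1+u$ and $u^T\bar d=\frac{13}{63}$. The vectors
$$s=\bar d-\frac{13}{63}u,\qquad t=\frac23\left(f_4+\frac13u\right)$$
are orthogonal to $f_1$ and to $u$, and
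$$\|s\|_2^2=\frac{16}{49}+\frac19-\frac{169}{3969}=\frac{32}{81}=\|t\|_2^2 .$$
Let $H$ be the product of the two reflections whose normals are $f_1+u$ and $s-t$. These normals are orthogonal to each other, so $H$ is symmetric and orthogonal. It satisfies $Hf_1=-u$, $Hu=-f_1$ and $Hs=t$. Hence
$$G_0(\bar x-\bar z)=\frac43f_1+u-u-\frac34f_1=\frac7{12}f_1,\qquad
G_0\bar d=\bar d+\frac12f_4+\frac16u-\frac{13}{84}f_1 .$$
The sum of these two vectors is $\bar g$. \hfill $\Box$

\vskip 0.1in

\begin{Thm}\label{Thm-Fail}
For every integer $k\ge3000$ there are an $m\times n$ matrix $A$ with $m<n$ and $\delta_{4k}=3/4$, a $k$-sparse vector $x$, and a vector $x^*\ne x$ with the following property. CoSaMP with $y=Ax$ and $x^0=0$ generates $x^p=x^*$ for all $p\ge2$, regardless of how ties are broken.
\end{Thm}

\emph{Proof.} We construct the matrix, exhibit a wrong fixed point, and then show that this point is reached from zero.

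\emph{The matrix.} Let $j=\lfloor0.437(k-2)\rfloor$. Since $k\ge3000$,
\begin{equation}\label{ratios}
\frac{j}{k+2}>0.437-\frac{2.748}{k+2}>\frac{729}{1672},\qquad\frac{k-2-j}{k-2}\ge0.563>\frac{1296}{2303}.
\end{equation}
Let $\{1,\dots,n\}$ be the disjoint union of $\{1,2\}$ and six sets of sizes
$$|B_1|=j,\quad|B_2|=k-2-j,\quad|B_3|=k-2,\quad|B_4|=k+2+j,\quad|Y|=k,\quad|Z|=8k .$$
Write $\mathbf 1_B$ for the indicator vector of a set $B$, and $\mathbf e_1,\mathbf e_2$ for the first two standard basis vectors of $\mathbb{R}^n$. Let $\Phi$ be the $n\times4$ matrix with orthonormal columns $\mathbf 1_{B_l}/\sqrt{|B_l|}$, $l=1,\dots,4$.

Choose $C\subset B_4$ with $|C|=k-1$, and let $C'=(B_2\cup B_3\cup B_4)\setminus C$, so that $|C'|=2k-1$. Choose mutually orthogonal vectors $\varphi,\psi,\psi'$ of norm $1/2$, each with zero sum over every $B_l$, such that
$$\mathrm{supp}(\varphi)=C\cup Y,\qquad\mathrm{supp}(\psi)=C,\qquad\mathrm{supp}(\psi')=C' .$$
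For instance, on $C$ one may take $\varphi$ and $\psi$ proportional to the sequences $\sin(1+2\pi i/|C|)$ and $\cos(1+2\pi i/|C|)$, $i=1,\dots,|C|$. For $\psi'$ one may take any nonzero entries with zero sum on each of $B_2$, $B_3$ and $B_4\setminus C$, and then normalize. Define
$$G=I+\frac34\Phi H\Phi^T+\left(\mathbf e_1\varphi^T+\varphi\mathbf e_1^T\right)+\left(\mathbf e_2(\psi+\psi')^T+(\psi+\psi')\mathbf e_2^T\right)-\frac{\mathbf 1_Z\mathbf 1_Z^T}{8k}.$$
The four symmetric matrices added to $I$ have mutually orthogonal ranges. The first three have norms $3/4$, $1/2$ and $1/\sqrt2$, and the last is the negative of an orthogonal projection of rank one. Thus $G$ is positive semidefinite of rank $n-1$, and $G=A^TA$ for some $(n-1)\times n$ matrix $A$.

If $q$ is $4k$-sparse, then $(\mathbf 1_Z^Tq)^2\le4k\|q_Z\|_2^2$, and so
$$|q^T(G-I)q|\le\frac34\|q_{\overline Z}\|_2^2+\frac12\|q_Z\|_2^2\le\frac34\|q\|_2^2 .$$
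Moreover $G\Phi=\Phi G_0$, the eigenvalues of $G_0$ are $1\pm3/4$, and every vector in the range of $\Phi$ is $4k$-sparse. Hence $\delta_{4k}=3/4$. In particular, (CP2) always has a unique solution.

\emph{The fixed point.} For large positive numbers $\lambda_1,\lambda_2$ to be chosen, let
$$x=\Phi\bar x+\lambda_1\mathbf e_1+\lambda_2\mathbf e_2,\qquad z^*=\Phi\bar z+\lambda_1\mathbf e_1+\lambda_2\mathbf e_2,\qquad x^*=\Phi\bar x^*+\lambda_1\mathbf e_1+\lambda_2\mathbf e_2 .$$
The vectors $x$ and $x^*$ are distinct and $k$-sparse. Let $U^*=\{1,2\}\cup B_2\cup B_3\cup B_4$. By (\ref{core}), $G(x-z^*)$ is supported in $B_1$. So $z^*$ is the least-squares solution on $U^*$.

The squared entries of $z^*$ on $B_2$, $B_3$ and $B_4$ are
$$\frac{16}{49|B_2|},\qquad\frac{47}{81|B_3|},\qquad\frac1{9|B_4|}.$$
The middle number exceeds the first by the second part of (\ref{ratios}), and it exceeds the third because $|B_4|>|B_3|$. Thus ${\cal H}_k(z^*)=x^*$ when $\lambda_1$ and $\lambda_2$ are large.

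Next, $G(x-x^*)=\Phi\bar g$. This vector vanishes outside $B_1\cup\dots\cup B_4$, and its squared entries on $B_l$ equal $\gamma_l=\bar g_l^2/|B_l|$. The inequality $\gamma_4>\gamma_1$ is equivalent to $1672j>729(k+2)$, which holds by (\ref{ratios}). Since $2|B_2|<|B_4|<2|B_3|$ and $2\bar g_3^2<\bar g_4^2<2\bar g_2^2$, we also have $\gamma_2>\gamma_4>\gamma_3$. As $|B_2|+|B_4|=2k$, it follows that $L_{2k}(G(x-x^*))=B_2\cup B_4$.

We have shown that $U^p=U^*$ implies $x^p=x^*$ and $U^{p+1}=U^*$. It remains to arrange that $U^2=U^*$.

\emph{The first two iterations.} We take $\lambda_2$ large, and then $\lambda_1$ large in terms of $\lambda_2$. The vector $A^Ty=Gx$ equals $\lambda_1(\mathbf e_1+\varphi)$ plus a vector independent of $\lambda_1$. Since $\mathbf e_1+\varphi$ has exactly $2k$ nonzero entries, $U^1=\{1\}\cup C\cup Y$. From the definition of $G$,
\begin{equation}\label{steer}
G(\mathbf e_2-\psi)=\frac34\mathbf e_2+\psi',
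\end{equation}
and this vector vanishes on $U^1$. The least-squares solution on $U^1$ is linear in $x$, so
$$z^1=\lambda_1\mathbf e_1+\lambda_2\psi+r,$$
where $r$ does not depend on $\lambda_1$ or $\lambda_2$. For large $\lambda_1$ and $\lambda_2$, we therefore have $\mathrm{supp}(x^1)=\{1\}\cup C$ and $x^1=\lambda_1\mathbf e_1+\lambda_2\psi+r_{\{1\}\cup C}$.

By (\ref{steer}), $G(x-x^1)$ equals $\lambda_2(\frac34\mathbf e_2+\psi')$ plus a vector independent of $\lambda_1$ and $\lambda_2$. For large $\lambda_2$, its $2k$ largest absolute entries are those indexed by $\{2\}\cup C'$. Hence $U^2=\{1,2\}\cup C\cup C'=U^*$. Every selection above was decided by strict inequalities, so the rule for breaking ties plays no role. \hfill $\Box$

\section{Conclusions}

Let $\delta^\star$ be the supremum of the numbers $t$ such that, for every $k$, the condition $\delta_{4k}<t$ guarantees that CoSaMP recovers all $k$-sparse signals from exact measurements. Theorems \ref{Thm-Main} and \ref{Thm-Fail} show that
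$$\frac1{\sqrt2}\le\delta^\star\le\frac34,$$
whether the algorithm starts from zero or from an arbitrary $k$-sparse vector. The lower bound replaces the value $0.5102$ of \cite{ZL23} and comes with linear convergence and stability under noise. The two bounds differ by less than $0.043$. We do not claim that either of them is sharp, and the exact value of $\delta^\star$ remains to be found.

\end{document}
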